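\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\fb}{\mathrm{fb}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\allowdisplaybreaks

\title{How Much Battery Can Feedback Save in the Energy Harvesting Channel?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the capacity lost to a large finite battery, with and without output feedback. Consider a discrete memoryless channel satisfying a regularity condition, which holds for all binary-input channels of positive capacity. Let the energy arrivals be i.i.d. and finite-valued, with mean above the average energy of the capacity-achieving input. We find, in single-letter form, the exact exponent at which the loss with feedback decays in the battery size. It does not depend on whether the receiver observes the arrivals. Unless the energy constraint is vacuous, feedback strictly increases the exponent if and only if two symbols of the capacity-achieving input with different energies can produce the same output. In that case feedback increases capacity for every sufficiently large battery. We also treat constant arrivals that limit the average energy, on binary-input and Gaussian channels. There feedback reduces the large-battery loss by a factor that grows without bound as the channel becomes noisier. In particular, it increases the capacity of the Gaussian energy harvesting channel with constant arrivals, signal-to-noise ratio at most $0.46$, and a sufficiently large battery.
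\end{abstract}

\section{Introduction}

A transmitter that draws on a battery of size $B$, recharged by an external source, faces an input constraint that depends on its own past symbols. With an unlimited battery, capacity is the same as under an average energy constraint~\cite{ozel}. For finite $B$ there are multi-letter formulas and bounds~\cite{mao,sno,jog}. The noiseless binary channel with a unit battery was studied in~\cite{tut}, and its capacity has since been computed to arbitrary precision~\cite{ssp}.

Shaviv, \"Ozg\"ur and Permuter~\cite{sop} showed that feedback can increase the capacity of an energy harvesting channel, contrary to a remark of Shannon~\cite{shannon}. Their example is a binary erasure channel (BEC) with a unit battery. The arrivals are periodic, or i.i.d. and known noncausally at both ends, so the battery is refilled at times that the receiver knows. Feedback gains are also known under a run-length constraint~\cite{lihan,spk}, and~\cite{ssp} gives numerical achievable rates with feedback for a unit battery. These examples leave open which energy harvesting channels benefit from feedback and by how much. They also do not show whether the benefit survives a larger battery, or random arrivals that the receiver cannot see.

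We address these questions for large batteries. First suppose that the channel is discrete and regular (Section~\ref{sec:model}), and that the i.i.d. arrivals supply more energy on average than the capacity-achieving input needs. Theorem~\ref{thm:fb} gives the exact exponent of the capacity loss with feedback. Theorem~\ref{thm:gain} shows that, when the constraint is not vacuous, feedback improves this exponent exactly when the output does not determine the energy of the capacity-achieving input. In that case there is a $\beta>1$ such that, for all large $B$, a battery of size $B$ with feedback gives more capacity than one of size $\beta B$ without it.

We then turn to constant arrivals that limit the average energy, on binary-input and Gaussian channels. Theorem~\ref{thm:scarce} gives bounds of order $B^{-2}$ that separate the two capacities when the channel is noisy enough. We do not settle this regime for random arrivals or less noisy channels, and we do not treat the boundary between the two regimes.

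Both constructions use feedback to keep the output \emph{exactly} i.i.d. while reducing the fluctuations of the energy spent. This is related to channel resolvability~\cite{hanverdu}, studied with feedback in~\cite{bpt}, where the output is approximated and the resource is randomness. The second construction adapts posterior matching~\cite{sk,sf} to block energies. It also steers the battery by a small level-dependent drift, a familiar idea in energy management~\cite{koksal}.

\section{System Model}
\label{sec:model}

The channel is memoryless with law $W(y|x)$, and $W_x=W(\cdot|x)$. Symbol $x$ uses energy $c(x)\geq0$, and there is an idle symbol that uses none. The battery starts at $B_1=B$ and obeys
\begin{align*}
c(X_t)&\leq B_t,\\*
B_{t+1}&=\min\{B_t-c(X_t)+E_{t+1},\,B\}.
\end{align*}
The arrivals $E_t\geq0$ are i.i.d. and finite-valued, with mean $\mu$ and smallest value $e_{\min}$. Logarithms are natural, $h$ is the binary entropy, and $\psi(\theta)=\log\E e^{-\theta E_1}$.

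Let $C(B)$ be the capacity, and let $C_\fb(B)$ be the capacity when $X_t$ may also depend on $Y^{t-1}$. In our achievability proofs only the transmitter observes the arrivals, and it does so causally. In our converses both ends know them noncausally. The results therefore hold in both settings and in all intermediate ones. Both capacities are at most
\[
C_\infty=\max\{I(X;Y):\E c(X)\leq\mu\},
\]
and we study the losses
\[
\Delta(B)=C_\infty-C(B),\qquad \Delta_\fb(B)=C_\infty-C_\fb(B).
\]

The energy constraint is equivalent to $\sum_{t=r}^{s}c(X_t)\leq B+\sum_{t=r+1}^{s}E_t$ for all $r\leq s$. Deterministic periodic arrivals are thus equivalent to constant ones up to a bounded change in $B$, so our asymptotic results apply to them too.

\emph{Assumptions for Sections~\ref{sec:nofb}--\ref{sec:why}.} The alphabets $\cX,\cY$ are finite, every output is reachable, and the unconstrained capacity is positive. We scale energy so that $c\leq1$. Let $Q>0$ be the capacity-achieving output distribution of the unconstrained channel, and let $\cX_0$ be the set of inputs that maximize $D(W_x\|Q)$. We assume that the channel is \emph{regular}: the rows $W_x$, $x\in\cX_0$, are linearly independent, and the capacity-achieving input $P^*$, which is then unique, has support $\cX_0$. Every binary-input channel of positive capacity is regular. Finally, we assume
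\[
\mu>\bar c\triangleq\textstyle\sum_xP^*(x)c(x).
\]
Then $C_\infty$ is the unconstrained capacity, and $D(W_x\|Q)=C_\infty$ on $\cX_0$. Put $c^+=\max_{x\in\cX_0}c(x)$. If $e_{\min}\geq c^+$, the constraint is vacuous: both losses are zero for $B\geq c^+$.

Let $\cJ$ be the compact set of distributions $J$ on $\cX_0\times\cY$ that vanish wherever $W$ does. Write $J_X,J_Y$ for the marginals and $c(J)$ for the mean energy. Define the continuous functions
\begin{align*}
K(J)&=D(J\|J_X\times W),\\*
f(J)&=D(J_Y\|Q)-K(J).
\end{align*}
We use the standard estimates for types~\cite{ck} throughout.

\section{Capacity Without Feedback}
\label{sec:nofb}

Say that $J'\in\cJ$ \emph{dominates} $J\in\cJ$ if
\[
J'_X=J_X,\qquad K(J')<K(J),\qquad f(J')>f(J).
\]
The undominated distributions form a closed set. Indeed, if $J_X\times V$ dominates $J$ and $J_k\to J$, then $(J_k)_X\times V$ dominates $J_k$ for large $k$; here we take $V_x=W_x$ when $J_X(x)=0$. For a distribution $R$ on $\cY$ and $\theta\geq0$, let
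\begin{align*}
\gamma(R)&=\min\{c(J):J_Y=R,\ f(J)\geq0,\ J\text{ undominated}\},\\
\Lambda(\theta)&=\sup_R\,[\theta\gamma(R)-D(R\|Q)].
\end{align*}
The minimum is over a nonempty set. To see this, take $J(x,y)=R(y)P^*(x)W(y|x)/Q(y)$. Then $f(J)=D(J_X\|P^*)\geq0$. Data processing gives $f(J')\leq D(J'_X\|P^*)$ for every $J'$, so $J$ is undominated. With $\hat c(y)=\E[c(X)|Y=y]$ computed under $P^*$, this also shows
\begin{equation}
\Lambda(\theta)\leq\log\textstyle\sum_yQ(y)e^{\theta\hat c(y)}.
\label{eq:upper}
\end{equation}

\begin{theorem}
\label{thm:nofb}
Let the channel be regular and $\mu>\bar c$. If $\theta>0$ and $\Lambda(\theta)+\psi(\theta)>0$, then $\Delta(B)\geq e^{-\theta B}$ for all large $B$. Moreover, $\Delta(B)\geq e^{-O(B)}$ whenever $e_{\min}<c^+$.
\end{theorem}

\begin{proof}
\emph{Reduction to a window.} Choose $g>0$ such that $D(W_x\|Q)\leq C_\infty-g$ for $x\notin\cX_0$. Let $G(T,a)$ be the infimum of
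\begin{equation}
D(P_{Y^T}\|Q^T)+g\Pr\{X^T\notin\cX_0^T\}
\label{eq:windowloss}
\end{equation}
over inputs without feedback whose total energy is at most $Ta$ a.s. For any code with message $M$, conditionally on the entire arrival sequence,
\begin{equation}
I(M;Y^n)=\sum_{t=1}^n\E D(W_{X_t}\|Q)-D(P_{Y^n}\|Q^n).
\label{eq:identity}
\end{equation}
Cut time into windows of length $T$. Since $Q^n$ is a product measure, the last divergence is at least the sum of the divergences of the windows. The energy spent in a window is at most $B$ plus the arrivals in it. Averaging over the arrivals and applying Fano's inequality gives
\begin{equation}
\Delta(B)\geq\frac1T\Pr\Big\{B+\sum_{t=1}^TE_t\leq Ta\Big\}\,G(T,a).
\label{eq:window}
\end{equation}

\emph{The loss in a window.} We claim that
\begin{equation}
a<\gamma(R)\ \Longrightarrow\ G(T,a)\geq e^{-TD(R\|Q)-o(T)}.
\label{eq:claim}
\end{equation}
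If an event has probability $p$ under $P_{Y^T}$ and $q$ under $Q^T$, then
\begin{equation}
D(P_{Y^T}\|Q^T)\geq p\log(p/q)-p+q.
\label{eq:binary}
\end{equation}
Take types $R_T\to R$, and let $q_T=e^{-TD(R\|Q)+o(T)}$ be the $Q^T$-probability of type $R_T$. If~\eqref{eq:claim} fails, then along a subsequence there are admissible inputs for which~\eqref{eq:windowloss} is $o(q_T)$. By~\eqref{eq:binary}, their output has type $R_T$ with probability at least $q_T/2$, while $\Pr\{X^T\notin\cX_0^T\}=o(q_T)$. Hence some joint type $J_T\in\cJ$, with output marginal $R_T$ and $c(J_T)\leq a$, has probability at least $q_Te^{-o(T)}$. Pass to a subsequence with $J_T\to J$.

Without feedback, every joint type $\tilde J\in\cJ$ satisfies
\begin{equation}
\Pr\{\text{type }\tilde J\}=\Pr\{\text{input type }\tilde J_X\}\,e^{-TK(\tilde J)+o(T)}.
\label{eq:types}
\end{equation}
Applied to $J_T$, this gives $K(J)\leq D(R\|Q)$, that is, $f(J)\geq0$. Since $c(J)\leq a<\gamma(R)$, some $J'$ must dominate $J$. Choose joint types $J'_T\to J'$ in $\cJ$ with the same input marginal as $J_T$. By~\eqref{eq:types}, the output has type $(J'_T)_Y$ with probability
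\[
p'\geq q_T\,e^{T[K(J)-K(J')]-o(T)}.
\]
The $Q^T$-probability $q'$ of this type satisfies $p'/q'\geq e^{T[f(J')-f(J)]-o(T)}$. So for large $T$, \eqref{eq:binary} makes~\eqref{eq:windowloss} at least $p'\geq q_T$. This contradiction proves~\eqref{eq:claim}.

\emph{Choice of the window.} Let $S(\cdot)$ be the arrival law $P_E$ tilted by $e^{-\theta E_1}$, and let $m$ be its mean. Then $\psi(\theta)=-\theta m-D(S\|P_E)$. Since $\Lambda(\theta)+\psi(\theta)>0$, there are $R$ and $m<m'<a<\gamma(R)$ with
\[
\theta(a-m')>D(R\|Q)+D(S\|P_E).
\]
Take $T=\lceil B/(a-m')\rceil$. The event $\sum_{t\leq T}E_t\leq Tm'$ has probability at least $e^{-TD(S\|P_E)-o(T)}$. Now \eqref{eq:window} and~\eqref{eq:claim} give the first assertion.

For the second, let $x^+\in\cX_0$ have energy $c^+$ and take $T=\lfloor B/(c^+-e_{\min})\rfloor+1$. With probability $e^{-O(T)}$ all arrivals in a window equal $e_{\min}$, and then the word $(x^+,\ldots,x^+)$ cannot be sent. By linear independence there is a function $\phi$ with $\E[\phi(Y)|X=x]=\mathbf 1\{x=x^+\}$ on $\cX_0$. Comparing the means of $\prod_t\phi(Y_t)$ under $Q^T$ and $P_{Y^T}$ gives
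\[
P^*(x^+)^T\leq\|\phi\|_\infty^T\big(\|P_{Y^T}-Q^T\|_1+\Pr\{X^T\notin\cX_0^T\}\big).
\]
By Pinsker's inequality, \eqref{eq:windowloss} is at least $e^{-O(T)}$, and~\eqref{eq:window} finishes the proof.
\end{proof}

\section{Capacity With Feedback}
\label{sec:fb}

With feedback the domination condition disappears, and the resulting bound is exact. Define
\begin{align*}
\gamma_\fb(R)&=\min\{c(J):J\in\cJ,\ J_Y=R,\ K(J)\leq D(R\|Q)\},\\
\Lambda_\fb(\theta)&=\sup_R\,[\theta\gamma_\fb(R)-D(R\|Q)],\\
\theta_\fb&=\sup\{\theta\geq0:\Lambda_\fb(\theta)+\psi(\theta)\leq0\}.
\end{align*}
For $R=Q$ the only feasible $J$ is $P^*\times W$, so
\begin{equation}
\theta\bar c\leq\Lambda_\fb(\theta)\leq\Lambda(\theta).
\label{eq:sandwich}
\end{equation}
The function $\Lambda_\fb+\psi$ is finite, convex and zero at the origin. By~\eqref{eq:upper}, its slope there is at most $\bar c-\mu<0$. Thus $\theta_\fb\in(0,\infty]$, the function is negative on $(0,\theta_\fb)$, and it vanishes at $\theta_\fb$ if $\theta_\fb$ is finite.

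The next two theorems are proved in Appendices~\ref{app:fb} and~\ref{app:gain}. We set $\log0=-\infty$.

\begin{theorem}
\label{thm:fb}
If the channel is regular and $\mu>\bar c$, then
\[
\lim_{B\to\infty}-\frac1B\log\Delta_\fb(B)=\theta_\fb.
\]
\end{theorem}

Say that the channel \emph{hides energy} if there are $x,x'\in\cX_0$ and $y\in\cY$ with $c(x)\neq c(x')$ and $W(y|x)W(y|x')>0$.

\begin{theorem}
\label{thm:gain}
Let the channel be regular, $\mu>\bar c$ and $e_{\min}<c^+$. If the channel hides energy, then
\[
\limsup_{B\to\infty}-\frac1B\log\Delta(B)<\theta_\fb.
\]
Consequently there is a $\beta>1$ such that $C_\fb(B)>C(\beta B)$ for all large $B$. If the channel does not hide energy, then $-\frac1B\log\Delta(B)\to\theta_\fb$.
\end{theorem}

The inequality $C_\fb(B)>C(\beta B)$ holds even if the feedback system has only causal arrival information at the transmitter, while the other system has noncausal information at both ends.

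For example, take a $\mathrm{BEC}(\alpha)$ with $c(x)=x$ and $\mathrm{Bernoulli}(p)$ arrivals, $1/2<p<1$, that the receiver does not observe. Feedback increases capacity for every $0<\alpha<1$ and all large $B$. At $\alpha=0$ we have $\theta_\fb=\log\frac p{1-p}$. By \eqref{eq:upper} and~\eqref{eq:sandwich}, $\theta_\fb$ tends to twice this value as $\alpha\to1$.

\section{Why does Feedback Save Battery?}
\label{sec:why}

This section is informal and is not used in the proofs. By~\eqref{eq:identity}, a code is nearly optimal only if its output is nearly i.i.d. $Q$. Even rare output words must therefore appear with the right probability. With i.i.d. inputs, some rare words come mostly from expensive inputs, and these drain the battery.

The same words could come from cheaper inputs combined with unusual noise. The noise needed for joint type $J$ has probability about $e^{-TK(J)}$, and output type $R$ must have probability about $e^{-TD(R\|Q)}$. This is the condition in $\gamma_\fb$.

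Without feedback the transmitter must commit to the cheap input in advance. The noise then usually fails to cooperate, and some other output becomes too likely. This is what domination records. With feedback the transmitter can start a cheap input and abandon it when the noise does not cooperate. It also knows the receiver's posterior, so it can offset these attempts exactly and leave the output distribution unchanged.

\section{Scarce Energy Arrivals}
\label{sec:scarce}

Now let $E_t=\mu$ for all $t$, and consider either of two cases:
\begin{itemize}
\item a binary-input discrete channel of positive capacity, with $c(x)=x$ and $0<\mu<\bar c$;
\item the Gaussian channel $Y=X+Z$, $Z\sim\mathcal N(0,1)$, with $c(x)=x^2$ and $\mu>0$.
\end{itemize}
Let $X$ have the distribution that attains $C_\infty$, namely $\mathrm{Bernoulli}(\mu)$ or $\mathcal N(0,\mu)$, and put
\[
\sigma^2=\Var c(X),\qquad \eta=\Var\big(\E[c(X)|Y]\big)/\sigma^2.
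\]
For the BEC, $\eta=1-\alpha$. For the Gaussian channel, $\eta=\mu^2/(1+\mu)^2$. Appendix~\ref{app:scarce} proves the following.

\begin{theorem}
\label{thm:scarce}
In both cases,
\begin{align*}
\liminf_{B\to\infty}B^2\Delta(B)&\geq\frac{\sigma^2\eta^2}{27},\\*
\limsup_{B\to\infty}B^2\Delta_\fb(B)&\leq\frac{\pi^2\sigma^2\eta^3}{2(1+\sqrt{1-\eta})^4}.
\end{align*}
\end{theorem}

The ratio of the first bound to the second is
\[
\frac{2(1+\sqrt{1-\eta})^4}{27\pi^2\eta}.
\]
It exceeds $1.08$ for $\eta\leq1/10$ and tends to infinity as $\eta\to0$. In particular, feedback increases the capacity of the Gaussian channel with constant arrivals $\mu\leq0.46$ for all large $B$. As $\mu\to0$, the factor by which a large battery must grow to match feedback is unbounded.

\appendices

\section{Proof of Theorem~\ref{thm:fb}}
\label{app:fb}

\subsection{Achievability}

Let $L(x,y)=W(y|x)/Q(y)$ and $A=\max L\geq1$. For words, $L$ is the product and $c$ the sum over coordinates. Let $R_y$ be the type of a word $y$. Let $\nu$ be the distribution on $\cX_0^\ell$ that picks a type uniformly and then a word of that type uniformly. Put $\rho=\frac14(\ell+1)^{-|\cX|}$.

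\begin{lemma}
\label{lem:cover}
Fix $\delta>0$. For all large $\ell$ and every $y\in\cY^\ell$, the set $\mathcal A_y=\{x\in\cX_0^\ell:c(x)\leq\ell(\gamma_\fb(R_y)+\delta)\}$ satisfies
\[
\omega(y)\triangleq\sum_{x\in\mathcal A_y}\nu(x)L(x,y)\geq2\rho.
\]
\end{lemma}

\begin{proof}
Let $J$ attain $\gamma_\fb(R_y)$. Put $V(x)=\prod_tJ(x_t|y_t)$ and $F(x)=L(x,y)\prod_tJ_X(x_t)$. Then
\[
\textstyle\sum_xV(x)\log\big(V(x)/F(x)\big)=-\ell f(J)\leq0.
\]
Hoeffding's inequality gives $\epsilon\triangleq V(\mathcal A_y^c)\leq e^{-2\ell\delta^2}$, and $F$ has total mass at most $A^\ell$. By the log-sum inequality,
\[
(1-\epsilon)\log F(\mathcal A_y)\geq-h(\epsilon)-\epsilon\ell\log A.
\]
So $F(\mathcal A_y)\geq1/2$ for large $\ell$, uniformly in $y$. The lemma follows because $\nu(x)\geq4\rho\prod_tJ_X(x_t)$.
\end{proof}

The next lemma is the main step.

\begin{lemma}
\label{lem:exact}
For all $\theta,\epsilon>0$ there are $n$ and a causally conditioned input $p(x^n\|y^{n-1})$ on $\cX_0^n$ such that $Y^n\sim Q^n$ exactly and
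\[
\E e^{\theta c(X^n)}\leq e^{n(\Lambda_\fb(\theta)+\epsilon)}.
\]
\end{lemma}

\begin{proof}
We use $N$ \emph{frames} of length $m$, so $n=Nm$. Each frame consists of \emph{segments} of length $\ell$. The parameters are chosen in this order: a small $\delta>0$, then $N=\lceil2/\delta\rceil$, a small $\tau>0$, a large $\ell$, and a large multiple $m$ of $\ell$. Constants in $O(\cdot)$ depend only on the channel. Put
\[
v(x)=P^*(x)(c(x)-\bar c),\qquad s(y)=\hat c(y)-\bar c.
\]
Then $\sum_xv(x)=0$, $\sum_xv(x)L(x,y)=s(y)$ and $|s|\leq1$.

The encoder is randomized and is always in one of four modes: \emph{reserve}, \emph{fresh}, \emph{old} or \emph{retired}. Along an output sequence, the \emph{weight} of an event $F$ after $t$ uses is
\[
\Pr\{F,\,Y^t=y^t\}/Q^t(y^t).
\]
If the next input has law $P$ given $F$ and $y^t$, this weight is multiplied by $\sum_xP(x)L(x,y_{t+1})$. Weights are functions of the past outputs, so the encoder can compute them.

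\emph{The scheme.} The encoder starts in reserve with probability $w_0=\tau^2A^{-\ell}$, and is old otherwise.

\begin{enumerate}
\item In reserve, it sends an independent word $x\sim\nu$ in each segment. Let $y$ be the segment's output. If $x\in\mathcal A_y$, it stays in reserve with probability $\rho/\omega(y)$. In all other cases it becomes fresh.

\item An encoder that retires at time $t<n$ draws its remaining inputs from $(P^*)^{n-t}$, conditioned on total energy at most $(n-t)(\bar c+\delta)$.

\item Before each use, let $w$ be the total weight of the reserve and retired modes. Let $H(x)$ be the weight of being in one of these modes and about to send $x$. Let $r$ be the weight of the fresh mode divided by $1-w$, and put $\tilde P=(P^*-H)/(1-w)$. A fresh encoder draws its input from $\tilde P+\tau(1-r)v$. An old one draws from $\tilde P-\tau rv$. Both use new randomness.

\item At the end of a frame, an old encoder retires if it spent more than $m(\bar c+3\delta)$ in that frame. After this, a fresh encoder becomes old.
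\end{enumerate}

\emph{Validity.} We show by induction on time that, along every output sequence, the total weight is $1$ and $w\leq2\tau^2$. While this holds, $\tilde P=P^*+O(\tau^2)$, so the laws in rule~3 are distributions for small $\tau$. The law of the next input given the past outputs is $H+(1-w)\tilde P=P^*$. Hence the next output has conditional law $Q$, and the total weight stays $1$. It remains to bound $w$.

After $i$ segments the reserve weight is exactly $w_0\rho^i$. Within a segment it is therefore at most $w_0A^\ell=\tau^2$. By Lemma~\ref{lem:cover}, the weight that becomes fresh at the end of segment $i$ is at least $w_0\rho^i$.

For large $m$, the conditioning event in rule~2 has probability at least $1/2$. Every marginal of the conditioned law is then at most twice the corresponding product of $P^*$. So the weight that retires at a given time never grows to more than twice its initial value. We claim that the weight retiring at the end of a frame is at most $e^{-\kappa m}$, where $\kappa=\min\{2\delta^2,\tau\delta/4\}$. There are two cases, with sums taken over the frame.

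Suppose $\sum_ts(y_t)\leq\delta m$. Condition on the outputs up to the end of the frame and on the encoder being old during it. Its inputs in the frame are then independent, with laws proportional to $(\tilde P_t-\tau r_tv)(x)L(x,y_t)$. Their mean energies are $\bar c+s(y_t)+O(\tau)$, which sum to at most $m(\bar c+2\delta)$ for small $\tau$. By Hoeffding's inequality the retiring weight is at most $e^{-2\delta^2m}$.

Suppose instead $\sum_ts(y_t)>\delta m$. One use multiplies the fresh and old weights by
\[
1+\tau(1-r_t)s(y_t)+O(\tau^2),\qquad 1-\tau r_ts(y_t)+O(\tau^2),
\]
respectively. It thus multiplies their ratio by $e^{\tau s(y_t)+O(\tau^2)}$. Transfers from the reserve only increase the ratio. After the first segment of the frame the ratio is at least $w_0\rho^{n/\ell}$. At the end of the frame its logarithm is therefore at least
\[
\log w_0-\frac{Nm}{\ell}\log\frac1\rho+\tau(\delta m-\ell)-O(\tau^2)m.
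\]
Choose $\tau$ so that the $O(\tau^2)$ term is at most $\tau\delta/4$. Then choose $\ell$ so that $(N/\ell)\log(1/\rho)\leq\tau\delta/4$. For large $m$ the expression is at least $\tau\delta m/4$. Since the fresh weight is at most $1$, the entire old weight is at most $e^{-\tau\delta m/4}$. This proves the claim.

The retired weight is thus at most $2Ne^{-\kappa m}\leq\tau^2$ for large $m$. This completes the induction, and $Y^n\sim Q^n$.

\emph{Energy.} Let $\Gamma_j$ be the sum of $\ell\gamma_\fb(R_y)$ over the output segments $y$ of the first $j$ frames. Let frame $j+1$ be the last one that the encoder begins in reserve, with $j=0$ if there is none. The encoder spends at most $\Gamma_j+jm\delta$ in the first $j$ frames. It spends at most $m$ in frame $j+1$, and at most $m$ in the frame at whose end it retires. In the other frames it spends at most $\bar c+3\delta$ per use on average. Since $2m\leq\delta n$,
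\[
c(X^n)\leq\max_{0\leq j<N}\,[\Gamma_j+(n-jm)\bar c\,]+4\delta n.
\]
The output segments are i.i.d. $Q^\ell$, and
\[
\E e^{\theta\ell\gamma_\fb(R_{Y^\ell})}\leq(\ell+1)^{|\cY|}e^{\ell\Lambda_\fb(\theta)}.
\]
Summing over $j$ and using~\eqref{eq:sandwich}, we find that $\frac1n\log\E e^{\theta c(X^n)}$ is at most
\[
\Lambda_\fb(\theta)+4\theta\delta+\frac{|\cY|\log(\ell+1)}{\ell}+\frac{\log N}{n}.
\]
This is at most $\Lambda_\fb(\theta)+\epsilon$ for small $\delta$ and large $\ell,m$.
\end{proof}

We now turn such an input into a code.

\begin{lemma}
\label{lem:code}
Let $\theta>0$. Suppose an input $p(x^n\|y^{n-1})$ on $\cX_0^n$ has $Y^n\sim Q^n$ and $\E e^{\theta c(X^n)}\leq e^{-n\psi(\theta)}$. Then $\Delta_\fb(B)=O(Be^{-\theta B})$. If the input does not use feedback, the same holds for $\Delta(B)$.
\end{lemma}

\begin{proof}
Represent the input as a random deterministic strategy $U$. Each codeword consists of $k$ independent copies of $U$, one for each block of $n$ uses. The transmitter runs the strategy if the battery holds at least $n$ at the start of the block. Otherwise it skips the block and sends idle symbols.

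For the analysis, run the strategy of a skipped block on an independent copy of the channel. Let $\xi_j$ be the energy of the $j$th run minus the $n$ arrivals that follow the uses of block $j$. The runs are i.i.d., as are the $\xi_j$, and $\E e^{\theta\xi_j}\leq1$. Let $D_j$ be $B$ minus the battery level at the start of block $j$. Then $D_{j+1}\leq\max\{D_j+\xi_j,n\}$. Extending $(\xi_j)$ to a two-sided i.i.d. sequence gives
\[
D_j\leq n+Z_j,\qquad Z_j=\sup_{i\geq0}\,(\xi_{j-1}+\cdots+\xi_{j-i}).
\]
The supermartingale maximal inequality gives $\Pr\{Z_j>z\}\leq e^{-\theta z}$, as in~\cite{kingman}. A skip requires $Z_j>B-2n$. By the ergodic theorem, with probability tending to one as $k\to\infty$, at most $pk$ blocks are skipped, where $p=2e^{-\theta(B-2n)}$. Take $B$ large enough that $p<1/2$.

For a strategy $u$ and block output $y$, let $\imath(u,y)=\log L(x,y)$, where $x$ is the input that $u$ produces along $y$. For every $y$ we have $\E e^{\imath(U,y)}=1$. On a run, $\imath$ has mean $nC_\infty$ and satisfies $|\imath|\leq n\lambda$, for a constant $\lambda>0$ depending only on $W$.

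The decoder accepts a message if its values of $\imath$, summed over some set of at least $(1-p)k$ blocks, reach $kn(C_\infty-2p\lambda)$. The true message is accepted with probability tending to one, using the blocks that were not skipped. By Markov's inequality and a union bound over the sets, any other message is accepted with probability at most $e^{kh(p)-kn(C_\infty-2p\lambda)}$. The loss is therefore at most $2p\lambda+h(p)/n=O(Be^{-\theta B})$.
\end{proof}

For $0<\theta<\theta_\fb$, apply Lemma~\ref{lem:exact} with $\epsilon=-\Lambda_\fb(\theta)-\psi(\theta)>0$, and then Lemma~\ref{lem:code}. This gives $\liminf-\frac1B\log\Delta_\fb(B)\geq\theta_\fb$.

\subsection{Converse}

Define $G_\fb(T,a)$ as in~\eqref{eq:windowloss}, now allowing feedback. Identity~\eqref{eq:identity} holds for feedback codes, and the restriction of such a code to a window is a causally conditioned input. So~\eqref{eq:window} holds for $\Delta_\fb$ and $G_\fb$.

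With feedback, we replace~\eqref{eq:types} by
\[
\Pr\{\text{type }J_T\}\leq e^{-TK(J_T)}.
\]
This holds because running the same encoder over the channel $J_T(y|x)$ multiplies the probability of each sequence pair of type $J_T$ by $e^{TK(J_T)}$. In the proof of~\eqref{eq:claim}, the limit $J$ therefore still satisfies $J_Y=R$, $c(J)\leq a$ and $f(J)\geq0$. This is already a contradiction if $a<\gamma_\fb(R)$. Hence~\eqref{eq:claim} holds for $\gamma_\fb$ and $G_\fb$. The same choice of window gives $\Delta_\fb(B)\geq e^{-\theta B}$ for every $\theta>\theta_\fb$ and all large $B$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:gain}}
\label{app:gain}

Let $c_*(y)=\min\{c(x):x\in\cX_0,\ W(y|x)>0\}$ and $c_*(R)=\sum_yR(y)c_*(y)$. Clearly $\gamma_\fb(R)\geq c_*(R)$.

If the channel does not hide energy, then $c(J)=c_*(J_Y)$ on $\cJ$. Hence $\Lambda_\fb(\theta)=\log\sum_xP^*(x)e^{\theta c(x)}$. Lemma~\ref{lem:code} with $n=1$ and $X\sim P^*$ attains every exponent below $\theta_\fb$ without feedback. Theorem~\ref{thm:fb} gives the converse.

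Now suppose the channel hides energy. If $\theta_\fb=\infty$, the second assertion of Theorem~\ref{thm:nofb} suffices. Otherwise it is enough to prove
\begin{equation}
\Lambda(\theta)>\Lambda_\fb(\theta)\quad\text{for every }\theta>0.
\label{eq:strict}
\end{equation}
Indeed, $\Lambda+\psi$ is then positive at $\theta_\fb$. Being finite and convex, it is also positive at some smaller $\theta>0$, and Theorem~\ref{thm:nofb} applies. We prove~\eqref{eq:strict} in four steps.

\emph{Step 1: $\Lambda_\fb(\theta)>\theta\bar c$.} By linear independence, for small $u>0$ there is a positive function $\phi_u=1+O(u)$ with
\[
\textstyle\sum_yW(y|x)\phi_u(y)=e^{uc(x)},\qquad x\in\cX_0.
\]
Let $R_u=Q\phi_u/Z_u$, where $Z_u=\sum_xP^*(x)e^{uc(x)}$. Since $W(y|x)\phi_u(y)e^{-uc(x)}$ is a channel, every $J\in\cJ$ with $J_Y=R_u$ satisfies
\begin{align*}
K(J)&\geq\textstyle\sum_yR_u(y)\log\phi_u(y)-uc(J)\\*
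&=D(R_u\|Q)+\log Z_u-uc(J).
\end{align*}
Thus
\[
\gamma_\fb(R_u)\geq u^{-1}\log Z_u=\bar c+\tfrac u2\Var_{P^*}c+O(u^2).
\]
The variance is positive and $D(R_u\|Q)=O(u^2)$, which proves the step.

\emph{Step 2: a limiting optimizer.} Suppose $\Lambda(\theta)=\Lambda_\fb(\theta)$. Let $R_k$ be a maximizing sequence for $\Lambda_\fb(\theta)$, and let $J_k$ attain $\gamma(R_k)$. Then $c(J_k)-\gamma_\fb(R_k)\to0$. Along a subsequence $J_k\to J$; put $P=J_X$ and $R=J_Y$. The limit is undominated, and
\[
\theta c(J)-D(R\|Q)=\Lambda_\fb(\theta).
\]
By Step~1, $c(J)>\bar c$. So $P\neq P^*$, and the output law $PW$ differs from $Q$. Either $J=P\times W$, or $K(P\times W)=0<K(J)$. As $J$ is undominated, in both cases
\[
f(J)\geq f(P\times W)=D(PW\|Q)>0.
\]

Let $\tilde J_k$ have output marginal $R_k$ and pair each $y$ with a fixed input attaining $c_*(y)$. For a fixed small $\epsilon>0$ and all large $k$, continuity gives $f((1-\epsilon)J_k+\epsilon\tilde J_k)>0$. Therefore
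\[
\gamma_\fb(R_k)\leq(1-\epsilon)c(J_k)+\epsilon c_*(R_k).
\]
In the limit $c(J)\leq c_*(R)$, so $c(x)=c_*(y)$ on the support of $J$. Since $\gamma_\fb\geq c_*$, the distribution $R$ maximizes $\theta c_*(\cdot)-D(\cdot\|Q)$. Hence, for a normalizing constant $Z$,
\begin{equation}
R(y)=Q(y)e^{\theta c_*(y)}/Z.
\label{eq:tilt}
\end{equation}

\emph{Step 3: $J=P\times W$.} Suppose not. Put $J_\epsilon=(1-\epsilon)J+\epsilon\,P\times W$, with output marginal $R_\epsilon$. By convexity, $K(J_\epsilon)\leq(1-\epsilon)K(J)<K(J)$.

If $P\times W$ charges a pair outside the support of $J$, then $K(J)-K(J_\epsilon)$ is of order $\epsilon\log(1/\epsilon)$. Meanwhile $D(R_\epsilon\|Q)-D(R\|Q)=O(\epsilon)$, because $R>0$. So $f(J_\epsilon)>f(J)$ for small $\epsilon$.

If it charges no such pair, then $c_*(PW)=c(J)=c_*(R)$. By convexity and~\eqref{eq:tilt},
\[
D(R_\epsilon\|Q)-D(R\|Q)\geq\epsilon\theta\,[c_*(PW)-c_*(R)]=0,
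\]
and again $f(J_\epsilon)>f(J)$. In both cases $J_\epsilon$ dominates $J$, a contradiction.

\emph{Step 4.} We now have $R=PW$, and $c(x)=c_*(y)$ whenever $P(x)W(y|x)>0$. By~\eqref{eq:tilt},
\[
Q(y)=\textstyle\sum_xZP(x)e^{-\theta c(x)}W(y|x).
\]
Linear independence gives $P^*=ZPe^{-\theta c}$, so $P$ has support $\cX_0$. Then $c(x)=c_*(y)$ for all $x\in\cX_0$ with $W(y|x)>0$, and the channel does not hide energy. This contradiction proves~\eqref{eq:strict}.

Finally, choose $\beta>1$ such that $\beta$ times the upper limit in the theorem is below $\theta_\fb$. Then $\Delta(\beta B)>\Delta_\fb(B)$ for all large $B$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:scarce}}
\label{app:scarce}

Here $Q$ is the output law of the input attaining $C_\infty$. Let $I(a)$ be the mutual information of the $\mathrm{Bernoulli}(a)$ or $\mathcal N(0,a)$ input. Put $\lambda=I'(\mu)>0$, $V=\sigma^2/\eta$, and
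\[
\phi(y)=\big(\E[c(X)|Y=y]-\mu\big)/\eta.
\]
In the Gaussian case $\phi(y)=y^2-1-\mu$. Direct calculation gives, in both cases,
\begin{gather}
D(W_x\|Q)=C_\infty+\lambda(c(x)-\mu),\qquad I''(\mu)=-1/V,\label{eq:facts}\\*
\E[\phi(Y)|X=x]=c(x)-\mu,\qquad \Var_Q\phi=V.\nonumber
\end{gather}

\subsection{Achievability}

\begin{lemma}
\label{lem:var}
Given $\delta>0$ and $K_0<\infty$, there is an $n$ with the following property. Let $P$ be any input law with $\E c(X)^4\leq K_0$ and $\sigma_P^2=\Var c(X)>0$, and put $s_P^2=\E\Var(c(X)|Y)$. Then there is a feedback input of length $n$ in which each $X_t\sim P$ is independent of $Y^{t-1}$, and
\[
\frac1n\Var\sum_{t=1}^nc(X_t)\leq\sigma_P^2\,\frac{\sigma_P-s_P}{\sigma_P+s_P}+\delta.
\]
\end{lemma}

\begin{proof}
Use $k$ blocks of length $\ell$, and put $r=s_P/\sigma_P\leq1$. For an i.i.d. block $X^\ell$, let $\xi$ be its centered energy divided by $\sqrt\ell$, and let $\hat\xi=\E[\xi|Y^\ell]$.

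Given $Y^\ell$, the residual $\xi-\hat\xi$ is a sum of independent centered terms. Its conditional variance differs from $s_P^2$ by $O(\ell^{-1/2})$ in $L^2$. The sum of the conditional fourth moments of the terms has mean $O(1/\ell)$. Lyapunov's central limit theorem, with convergence of second moments, shows that the conditional law of the residual approaches $\mathcal N(0,s_P^2)$ in quadratic Wasserstein distance. The convergence holds in mean square over $Y^\ell$ and uniformly in $P$. The law of $-r\xi$ has the same limit.

For each value of $Y^\ell$, use the quantile coupling of these two laws. This gives a rule for drawing, from $(X^\ell,Y^\ell)$, a new block with conditional law $P^\ell$ given $Y^\ell$. Its normalized energy $\xi'$ satisfies
\[
\|\xi-\hat\xi+r\xi'\|_2\leq\epsilon_\ell,
\]
where $\epsilon_\ell\to0$ uniformly in $P$.

Start with an i.i.d. block and generate each later block from the previous one by this rule. By induction, every block has law $P^\ell$ and is independent of all earlier outputs. So the $\hat\xi_j$ are i.i.d. with variance $\sigma_P^2-s_P^2$. Sum the last display over $j\leq k$, using one extra block for the analysis:
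\[
(1+r)\Big\|\sum_{j=1}^k\xi_j\Big\|_2\leq\sqrt{k(\sigma_P^2-s_P^2)}+k\epsilon_\ell+2s_P.
\]
Take $k$ large, then $\ell$ large, and set $n=k\ell$.
\end{proof}

For small $u$, define an input law $P_u$ of mean energy $\mu+u$. In the binary case it is $\mathrm{Bernoulli}(\mu+u)$. In the Gaussian case it is a centered Gaussian conditioned on $|X|\leq\log B$, with the variance chosen to give this mean energy. The conditioning lowers the mutual information by at most
\[
h(\Pr\{|X|>\log B\})+\tfrac12\E[X^2;|X|>\log B]=o(B^{-2}).
\]
Hence, as $B\to\infty$ and $u\to0$, the mutual information of $P_u$ is at least
\begin{equation}
C_\infty+\lambda u-(1+o(1))\frac{u^2}{2V}-o(B^{-2}).
\label{eq:rate}
\end{equation}
The laws $P_u$ converge in total variation with bounded moments, so $\sigma_{P_u}\to\sigma$ and $s_{P_u}\to\sigma\sqrt{1-\eta}$. Fix any
\[
d>d_0\triangleq\frac{\sigma^2\eta}{(1+\sqrt{1-\eta})^2}.
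\]
Lemma~\ref{lem:var} gives a fixed $n$ and, for all large $B$ and small $u$, a strategy based on $P_u$ whose total energy has variance at most $nd$.

The transmitter works in rounds of $n$ uses. It keeps a nominal level $b\in(0,B)$, initially $B/2$, that never exceeds the true level. Put $z=\pi(b/B-1/2)$.
\begin{itemize}
\item If $\log^3B\leq b\leq B-\log^3B$, the round is \emph{active}. The transmitter runs the strategy for $u=(\pi d/B)\tan z$ with new randomness. It adds $n\mu$ to $b$ and subtracts the energy spent.
\item Otherwise it sends idle symbols and moves $b$ by $n\mu$ towards $B/2$.
\end{itemize}
In an active round $|u|\leq d/\log^3B$, and the level moves by $O(\log^2B)$. The energy constraint therefore holds surely for large $B$.

Let $F(z)$ be $-\log\cos z$ or $(\cos z)^{-1/2}$. Both functions are nonnegative and convex. Over the range of an active round, $F''$ changes by a factor $1+o(1)$, uniformly. By Taylor's formula, the conditional mean increment of $F$ in an active round is at most
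\begin{equation}
nd\,\frac{\pi^2}{B^2}\Big[-F'(z)\tan z+\big(\tfrac12+o(1)\big)F''(z)\Big].
\label{eq:drift}
\end{equation}
In an idle round $F$ decreases. All averages below are long-run averages of expectations over rounds.

For $F=(\cos z)^{-1/2}$, the bracket in~\eqref{eq:drift} equals
\[
\tfrac12F(z)\big[\tfrac12+o(1)-(\tfrac14-o(1))\tan^2z\big],
\]
which is bounded above. An idle round lowers $F$ by at least a constant times $B^{1/2}\log^{-9/2}B$. Since $F\geq0$, the fraction of idle rounds is $o(B^{-2})$.

For $F=-\log\cos z$, the bracket equals $\frac12+o(1)-(\frac12-o(1))\tan^2z$. Set $u=0$ in idle rounds. It follows that the average of $u^2$ is at most $(1+o(1))\pi^2d^2/B^2$. The average of $u$ is $o(B^{-2})$, because $b$ is bounded and its mean increment in an active round is $-nu$.

After many rounds, idle for $\lceil B/\mu\rceil$ uses to refill the battery, and repeat. This creates a memoryless channel whose input is the randomness $(U_j)$ of the rounds and whose output is their outputs $(\mathbf Y_j)$. Its mutual information is achievable and is at least $\sum_jI(U_j;\mathbf Y_j|U^{j-1},\mathbf Y^{j-1})$. Given the past, an active round contributes $n$ times the mutual information of $P_u$. Averaging~\eqref{eq:rate} gives
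\[
\limsup_{B\to\infty}B^2\Delta_\fb(B)\leq\frac{\pi^2d^2}{2V}.
\]
Let $d\downarrow d_0$ to obtain the stated bound.

\subsection{Converse}

Take a sequence $B\to\infty$ along which $B^2\Delta(B)$ tends to its lower limit, which we may assume finite. Let $T=\lceil3B^2/\sigma^2\rceil$. For a window of length $T$, let $O$ be the energy lost to overflow in it. Conservation of energy gives
\begin{equation}
\Big|\sum_t(c(X_t)-\mu)+O\Big|\leq B,
\label{eq:conserve}
\end{equation}
and the same holds for an entire codeword. Combine this with \eqref{eq:identity}, \eqref{eq:facts} and Fano's inequality. A long code of rate close to $C(B)$ then has a window in which
\begin{equation}
D(P_{Y^T}\|Q^T)+\lambda\,\E O\leq T\Delta(B)+o(1).
\label{eq:goodwindow}
\end{equation}
In particular $\E O$ is bounded, so $O/B\to0$ in probability.

In this window put $S=B^{-1}\sum_t\phi(Y_t)$ and $S_0=B^{-1}\sum_t(c(X_t)-\mu)$. Under $Q^T$, the statistic $S$ converges in law to $\mathcal N(0,3/\eta)$. Under the code, \eqref{eq:conserve} shows that along a subsequence $S_0$ converges in law to a variable in $[-1,1]$. It also shows that $T^{-1}\sum_tc(X_t)\to\mu$ in probability.

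There is no feedback, so the outputs are independent given $X^T$. The conditional law of $S-S_0$ therefore converges in probability to a centered Gaussian of variance $3(V-\sigma^2)/\sigma^2=3/\eta-3$. In the binary case this is the central limit theorem. In the Gaussian case it follows because $B(S-S_0)$ has the conditional law of $2\|X^T\|Z_1+\sum_t(Z_t^2-1)$.

The limit of $S$ is thus a variable in $[-1,1]$ plus an independent centered Gaussian. Its second moment is $3r/\eta$ for some $r\leq1-2\eta/3$. By data processing, lower semicontinuity of divergence, and the Gaussian maximum entropy bound,
\[
\liminf D(P_{Y^T}\|Q^T)\geq\frac{r-1-\log r}{2}\geq\frac{(1-r)^2}{4}\geq\frac{\eta^2}{9}.
\]
With~\eqref{eq:goodwindow}, this gives $\liminf B^2\Delta(B)\geq\sigma^2\eta^2/27$.\hfill$\square$

\end{document}
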